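# A note on the limits of causal ordering in random systems with prescribed arities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dash and Druzdzel proved that every one-to-one mapping between the variables and equations of a self-contained system is consistent with Simon's causal ordering algorithm (COA). We determine when this partial description can be improved to an almost complete one. Our setting is a uniformly random self-contained system of $n\to\infty$ equations whose arities (numbers of variables) are bounded and have a prescribed distribution. Under an explicit concavity condition on that distribution, with high probability any two mappings agree on all but $o(n)$ variables. Otherwise there are exponentially many mappings, and every guess disagrees with almost all of them on a linear number of variables. With arities at most $R$, the first case extends to mean arity $\log R+O(1)$ and no further, whereas COA alone resolves almost all variables only up to mean arity 2. The proof rests on an exact formula for the exponential rate of the probability that a system with these arities is self-contained.

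## 1. Introduction

Simon's causal ordering algorithm (COA) [23] divides the variables of a self-contained system of structural equations into clusters, and pairs each cluster with equally many equations. Dash and Druzdzel [9] proved that every one-to-one mapping from variables to equations respects this pairing. In particular, the mapping is unique when every cluster is a single variable. Their theorem leaves open how much the mappings can differ inside larger clusters. We answer this question for almost all large systems with a given distribution of bounded arities. For some distributions the equations determine almost the whole mapping, even though COA does not report it. For the others, no method that sees only which variables occur in which equations can come close.

### 1.1. Preliminaries

A *total causal mapping* assigns to each variable its own equation, in which that variable must occur. The other variables of the equation are its causal parents. A system with as many equations as variables is *self-contained* if it has such a mapping.

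COA is meant for a modeler who knows the equations but not the mapping. We therefore fix the arity of each equation and give all self-contained systems with these arities the same probability. Drawing a random causal graph would be different, because it counts each system once for every mapping that it has.

Let $d$ be the mean arity. We prove that there are three regimes as $n\to\infty$ (Theorem 2).

1. If $d\le 2$, then with high probability COA places all but $o(n)$ variables in clusters of size one.
2. If $d>2$ and the arities satisfy the concavity condition of Definition 3, the expected number of variables in larger clusters is linear. Nevertheless, with high probability any two mappings agree on all but $o(n)$ variables.
3. In every other case, with high probability there are exponentially many mappings, and a linear number of associations must be supplied before any one of them is determined.

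In the second regime the guarantee of [9] can be improved substantially: a mapping found by any matching algorithm gives the correct parents of almost every variable, whichever mapping is the true one. The third regime is a lower bound that excludes such an improvement.

### 1.2. Previous work

Nayak [22] showed that all mappings give the same ancestral relations. The clusters of COA are the strong components of the causal graph of any mapping, that is, the blocks of Dulmage and Mendelsohn [11]; see Blom et al. [2]. Gonçalves and Porto [14] study how to compute them, and Mooij [21] builds a framework for causal reasoning on them. These works do not measure the ambiguity that typically remains.

Random directed graphs acquire a giant strong component at one parent per vertex [18,20], and Dovgal et al. [10] study their probability of being acyclic. Those results concern the weighted distribution mentioned above. Matchings and ranks of typical sparse systems are well understood [3,6,13]. With bounded arities, however, being self-contained is exponentially rare. We know of no published determination of this rate for prescribed arities (Theorem 1), or of the ambiguity in the conditioned system.

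We borrow several ideas from other fields. Lemma 4 adapts the interpolation method of Guerra [15] and Franz and Leone [12]. Our variational problem and its optimality conditions parallel those for spherical spin glasses [5,17], where a similar concavity condition appears in the work of Subag [25]. Huang and Sellke [16] prove a lower bound in that setting one interval at a time, as we do. Our comparison systems use Luby's soliton distribution [19], and our revealing argument for acyclic graphs is of the kind used in [8,19]. We also use two published theorems on matroids, stated in Section 4.

### 1.3. Notation

The variables are $V=\{1,\dots,n\}$, and $\mathrm{DiG}(\phi)$ is the causal graph of a mapping $\phi$. A variable is *strongly coupled* if its cluster has more than one element. Logarithms are natural, and integrals without limits are over $[0,1]$. The phrase "with high probability" (whp) means with probability tending to one. A quantity is $o(n)$ whp if, for every $\varepsilon>0$, it is at most $\varepsilon n$ whp.

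### 1.4. Clusters and ambiguity: Examples

Suppose that $e_0$ contains all of $v_0,\dots,v_{n-1}$, and every other $e_i$ contains just $v_0$ and $v_i$. COA returns a single cluster. Yet any two mappings differ on at most three variables, and knowing the equation of $v_0$ settles everything. Suppose instead that $e_i$ contains $v_{i-1},v_i,v_{i+1}$, with indices modulo $n$. The output of COA is the same, but now disjoint pairs of neighbors can exchange their equations independently.

Both kinds of behavior occur in typical systems (Corollary 1). A system with 95% binary and 5% ternary equations lies in the third regime. With 95% binary equations and 5% of arity four, it lies in the second regime, although it is denser. It leaves that regime exactly when the proportion of arity four exceeds $1-\pi/\sqrt{12}\approx 9.31\%$.

## 2. Random self-contained structures

**Definition 1 (profile).** A *profile* is a probability vector $p=(p_1,\dots,p_R)$, with mean $d=\sum rp_r$. For each $n$, fix arities for $n$ equations so that the number $n_r$ of arity $r$ satisfies $n_r/n\to p_r$, with $n_r=0$ if $p_r=0$. Each equation independently receives a uniformly random set of variables of the prescribed size. We write $P_n(p)$ for the probability that the system is self-contained, and $E_n$ for the system conditioned on this event.

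**Definition 2 (hint set).** A set $Y\subseteq V$ is a *hint set* for a mapping $\phi$ if no other mapping agrees with $\phi$ on $Y$.

Any other mapping is obtained from $\phi$ by shifting equations around disjoint cycles of $\mathrm{DiG}(\phi)$. Hence $Y$ is a hint set exactly when $\mathrm{DiG}(\phi)-Y$ is acyclic. Given $\phi$ on a hint set, COA recovers the rest of $\phi$ [9, Corollary 1].

A *weight polynomial* is a nonzero polynomial $A(x)=\sum_{r\ge1}\beta_rx^r$ with all $\beta_r\ge0$. For a function $g$ on $[0,1]$, put
$$L_1(g)=g(0),\qquad L_r(g)=r(r-1)\int x^{r-2}g(x)\,dx\quad(r\ge2).$$
Thus $\sum\beta_rL_r(g)=A'(0)g(0)+\int A''g$.

**Definition 3 (nearly recursive profile).** A profile is *nearly recursive* if $d\le2$, or if there are a weight polynomial $A$ and a point $x_0\in[0,1)$ such that:

1. $A''(x_0)>0$ and $x_0A''(x_0)=A'(x_0)$;
2. $1/A''$ is concave on $[x_0,1]$;
3. $p_r=\beta_rL_r(g)$ for all $r$, where $g(x)=1/A''(\max(x,x_0))$.

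This condition comes from a variational problem. Let $\mathcal K$ be the set of continuous, nonnegative, nonincreasing, concave functions on $[0,1]$, other than zero. Define the scale-invariant functionals
$$\Psi_p(g)=\sum_rp_r\log L_r(g)-\int\log g-1,\qquad \Phi_A(g)=\log\sum_r\beta_rL_r(g)-\int\log g-1 .$$

**Definition 4 (fit and certificate).** Let $g\in\mathcal K$ with $g(1)>0$. Define $B$ by $B''=1/g$, $B'(0)=0$ and $B(1)=A(1)$. Let $C=\{x\in[0,1]:A(x)=B(x)\}$, and call the components of $[0,1]\setminus C$ *gaps*. We say that $g$ *fits* $A$ if:

1. $B\ge A$ on $[0,1]$, and $B'=A'$ on $C$;
2. $g$ is affine on each gap, and is constant on the gap containing $0$ if there is one.

If also $p_r=\beta_rL_r(g)$ for all $r$, then $(A,g)$ is a *certificate* for $p$.

**Lemma 1.** *Both $\Psi_p$ and $\Phi_A$ attain their minima on $\mathcal K$. A minimizer of $\Phi_A$, scaled so that $\sum\beta_rL_r(g)=1$, fits $A$. A minimizer of $\Psi_p$ gives a certificate for $p$, with $\beta_r=p_r/L_r(g)$.*

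**Proof.** Scaling to $g(0)=1$ gives $1-x\le g\le1$. A minimizing sequence has a pointwise convergent subsequence, whose limit lies in $\mathcal K$ once it is made continuous at 1. By dominated convergence this limit is a minimizer.

In both cases, the right derivative of the functional along $g+th$, for $h\in\mathcal K$, is
$$\langle h\rangle=A'(0)h(0)+\int A''h-\int h/g .$$
This is nonnegative, and $\langle g\rangle=0$. Taking $h=1$ shows that $\int1/g$ is finite, so $B$ is defined and $A'(1)\ge B'(1)$. Taking $h_s(x)=1-\max(x,s)$ and integrating by parts gives $\langle h_s\rangle=B(s)-A(s)\ge0$.

Write $g=g(1)+\int h_s\,m(ds)$, where $m$ is the measure on $[0,1)$ with $m([0,x])=-g'(x+)$. Then
$$0=\langle g\rangle=g(1)\big(A'(1)-B'(1)\big)+\int(B-A)\,dm. \tag{1}$$
So $m$ is carried by $C$, which proves condition 4.2. At points of $C\cap(0,1)$ the function $B-A$ is minimal, so $B'=A'$ there. If $0\in C$, then $0\le(B-A)'(0)=-\beta_1$, and the same holds at $0$.

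Suppose that $g(1)=0$. For $s<s'<1$ in $C$ we have $\int_s^{s'}1/g=\int_s^{s'}A''$. Since $1/g\to\infty$ at 1, the set $C$ cannot accumulate there. But then $g$ is affine near 1 and $\int1/g$ is infinite, a contradiction. Hence $g(1)>0$, and (1) gives $B'(1)=A'(1)$. $\square$

The next lemma connects certificates with Definition 3.

**Lemma 2.**

1. *A profile has a certificate with constant $g$ if and only if $d\le2$.*
2. *A pair $(A,g)$ satisfying conditions 3.1–3.3 is a certificate.*
3. *If $p$ is not nearly recursive, some continuous, positive, nonincreasing $h$ has $\Psi_p(h)<\min_{\mathcal K}\Psi_p$.*

**Proof.** If $g$ is constant, then $p_r=r\beta_rg$. Condition 4.1 at $x=1$ forces $A''(1)\le1/g$, so $d-1=gA''(1)\le1$.

Conversely, if $d\le2$, take $g=1$, $\beta_r=p_r/r$ and $x_0=1$. In this case, and also under conditions 3.1–3.3, we have $g\in\mathcal K$ and $B'=A'$ on $[x_0,1]$. Convexity of $A'$ gives $B'\le A'$ on $[0,x_0]$, where $g$ is constant. Since $B(x)-A(x)=\int_x^1(A'-B')$, the function $g$ fits $A$. This proves the first two claims.

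For the third, take the certificate given by a minimizer of $\Psi_p$. Suppose that $A'\ge B'$ everywhere. Then $C$ is an interval $[x_0,1]$, and $g$ is constant on $[0,x_0]$. If $x_0=1$, then $d\le2$. If $x_0<1$, then conditions 3.1–3.3 hold. Both possibilities are excluded, so $A'<B'$ on some subinterval of $(0,1)$.

Let $\kappa$ decrease linearly from 1 to 0 across that subinterval and be constant on either side. Then $\langle\kappa\rangle=\int(-\kappa')(A'-B')<0$, so we may take $h=g+t\kappa$ with $t>0$ small. $\square$

## 3. Counting self-contained structures

It is convenient to regard an equation as a tuple of variables, with repetitions allowed. A mapping then also designates one position of $\phi(v)$ that holds $v$. The other entries are the parents of $v$, so loops can occur. With fixed arities and uniform tuples, the probability that no tuple has a repetition is bounded away from zero. Conditioning on this event recovers Definition 1.

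For a weight polynomial $F=\sum f_rx^r$, give each $r$-tuple the weight $f_rn^{-r}$. The tuples inside a set of $xn$ variables then have total weight $F(x)$. The weight of a list of tuples is the product of their weights. Let $Z_n(F)$ be the total weight of the self-contained lists of $n$ tuples, and let $\mu_n^F$ be the corresponding probability distribution. Lists with distinct first entries show that $Z_n(F)\ge F(1)^nn!/n^n$.

A *cycle* of a list consists of $j\ge1$ distinct equations and variables $v_1,\dots,v_j$ such that the $i$th equation holds $v_i$ and $v_{i+1}$ in different positions, where $v_{j+1}=v_1$. In particular, a tuple with a repetition gives a cycle.

**Lemma 3.** *For fixed $F$ and $\varepsilon>0$, the lists with at least $\varepsilon n$ equation-disjoint cycles have total weight $e^{-\omega(n)}$.*

**Proof.** Dividing by $F(1)^n$ makes the tuples independent random objects. The expected number of cycles with $j$ equations is at most $(\deg F)^{2j}$. So the expected number with at most $2/\varepsilon$ equations is at most a constant $c$. At least half of any $\varepsilon n$ disjoint cycles are this short. By independence, the probability of $t=\lceil\varepsilon n/2\rceil$ disjoint short cycles is at most $c^t/t!$. $\square$

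We first bound $Z_n$ from above.

**Lemma 4.** *Let $0<s_1<\dots<s_J=1$ and $0\le w_1\le\dots\le w_J$. Put $y_j=A'(s_j)$ and $u_j=s_jA'(s_j)-A(s_j)$, with $y_0=u_0=0$, and let $\Delta_j=y_j-y_{j-1}$. Then*
$$Z_n(A)\le\frac{n!}{n^n}\,\Theta^n\exp\Big(-n\sum_jw_j(u_j-u_{j-1})\Big),\qquad \Theta=\sum_j\frac{e^{w_j\Delta_j}-1}{w_j}\exp\Big(\sum_{i>j}w_i\Delta_i\Big),$$
*where the fraction means $\Delta_j$ if $w_j=0$.*

**Proof.** By continuity we may assume that the $w_j$ are positive and distinct. Choose $T>w_J$ and set $w_{J+1}=T$. For $t\in[0,1]$, draw the following independently:

- a Poisson number of copies of each tuple, with mean $tTn$ times its weight;
- for each level $j\in\{1,\dots,J\}$, a Poisson number of *tokens*, with mean $tTn(u_j-u_{j-1})$;
- for each variable and level $j$, a Poisson number of *marks*, with mean $(1-t)T\Delta_j$;
- for each level, an integer $b_j\ge0$ with $\Pr(b_j\ge i)=(w_j/w_{j+1})^i$.

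Let $X_j$ count the tokens of level at most $j$, and let $Y_j(v)$ count the marks of level at most $j$ on $v$. Set $b_0=0$. Writing $e(S)$ for the number of tuples inside $S$, define
$$\sigma(S,j)=|S|-e(S)+b_j-X_j-\sum_{v\in S}Y_j(v)\qquad(S\subseteq V,\ 0\le j\le J).$$
Let $H$ be the event that $\sigma\ge0$ everywhere.

*Monotonicity in $t$.* The function $\sigma$ is submodular on the lattice $2^V\times\{0,\dots,J\}$, and $\sigma(\emptyset,0)=0$. On $H$, its zeros are therefore closed under joins, and there is a greatest zero $(S^*,j^*)$. Put $x=|S^*|/n$.

Adding an object cannot create $H$. An additional tuple destroys $H$ exactly when it lies inside $S^*$. An additional token does so exactly when its level is at most $j^*$. An additional mark does so exactly when its variable is in $S^*$ and its level is at most $j^*$. Differentiating the Poisson probabilities gives
$$\frac{d}{dt}\Pr\nolimits_t(H)=-Tn\,\mathbb E_t\big[\mathbf 1_H\,(A(x)+u_{j^*}-xy_{j^*})\big]\le0,$$
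because $A$ is nonnegative and lies above its tangents.

*The endpoint $t=1$.* Here $H$ says that the tuples satisfy Hall's condition and that $b_j\ge X_j$ for all $j$. After averaging over the $b_j$, a token of level $i$ contributes the factor $w_i/T$. Keeping only outcomes with exactly $n$ tuples, we obtain
$$\Pr\nolimits_1(H)\ge e^{-TnA(1)}\frac{(Tn)^n}{n!}Z_n(A)\,\exp\Big(-n\sum_j(T-w_j)(u_j-u_{j-1})\Big).$$

*The endpoint $t=0$.* Here $H$ says that $b_j\ge\sum_v(Y_j(v)-1)_+$ for all $j$. On each marked variable, one mark of lowest level contributes 1, and every other mark of level $i$ contributes $w_i/T$. Summing over the lowest level gives
$$\Pr\nolimits_0(H)=e^{-Tny_J}(1+T\Theta)^n .$$

Since $A(1)+u_J=y_J$, the exponentials in $T$ cancel in $\Pr_1(H)\le\Pr_0(H)$. Divide by $T^n$ and let $T\to\infty$. $\square$

For the lower bound, write $F(\ell\,\cdot)$ for the polynomial $x\mapsto F(\ell x)$, and put
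$$W(F,\ell)=\ell\Big(\liminf_n\tfrac1n\log Z_n(F(\ell\,\cdot))+1-2\log\ell\Big),\qquad F_a(x)=F(a+x)-F(a)-xF'(a).$$
Note that $(F_a)_b=F_{a+b}$.

**Lemma 5.** *Let $F,G$ be weight polynomials and let $a,\ell,\gamma>0$.*

1. *If $F(\ell)-F(x)\ge G(\ell)-G(x)$ on $[0,\ell]$, then $W(F,\ell)\ge W(G,\ell)$.*
2. *$W(\gamma x^2/2,\ell)\ge\ell\log\gamma$.*
3. *If $\deg F\ge2$, then $W(F,a+\ell)\ge W(F,a)+W(F_a,\ell)$.*
4. *If $G''(0)>0$, then $W(G,\ell)\ge\int_0^\ell\log G''$.*

**Proof.** *Claim 1.* Fix all equations but one, and suppose that they can be matched to distinct variables. Let $S$ be the set of variables used by every such matching. The last equation makes the list self-contained exactly when it is not inside $S$. Its admissible choices therefore have weight $F(\ell)-F(\ell|S|/n)$. Now replace $F$ by $G$ one equation at a time.

*Claim 2.* A list of pairs is self-contained if its first $n-1$ pairs form a spanning tree. By Cayley's formula there are at least $n^{n-2}(n-1)!\,2^{n-1}$ such lists, each of weight $(\gamma\ell^2/2n^2)^n$.

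*Claim 3.* Use the weights of $F((a+\ell)\,\cdot)$, and let $k=\lfloor na/(a+\ell)\rfloor$. A *split* of a list consists of a set $S$ of $k$ variables and a set of $k$ equations with two properties. First, these equations form a self-contained system on $S$. Second, when entries in $S$ are deleted, the other equations each keep at least two entries and form a self-contained system on $V\setminus S$.

A list with a split is self-contained. By Taylor's formula, the total weight of lists with a chosen split is
$$\binom nk^2Z_k(F(a'\,\cdot))\,Z_{n-k}(F_{a'}(\ell'\,\cdot)), \tag{2}$$
where $a'=(a+\ell)k/n$ and $\ell'=a+\ell-a'$. Replacing $a',\ell'$ by $a,\ell$ changes each nonzero coefficient by a factor $1+o(1)$, and hence changes (2) by a factor $e^{o(n)}$.

Fix one mapping $\phi$ of a list. In any split the chosen equations are $\phi(S)$. No arc of $\mathrm{DiG}(\phi)$ enters $S$ from outside, and every variable outside $S$ has a parent outside $S$. Hence $V\setminus S$ consists of some strong components that contain cycles, together with their descendants.

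A list with at most $\varepsilon n$ such components thus has at most $2^{\varepsilon n}$ splits. The other lists have at most $2^n$ splits each, and contribute negligibly to (2) by Lemma 3. Stirling's formula and $\varepsilon\to0$ give the claim.

*Claim 4.* Apply claim 3 along a fine partition of $[0,\ell]$. On each piece, keep only the quadratic term by claim 1, and apply claim 2. The result is a Riemann sum for the integral. $\square$

The two bounds meet at a function that fits.

**Lemma 6.** *If $g$ fits $A$, then $\frac1n\log Z_n(A)\to-\int\log g-1$. Consequently this limit equals $\min_{\mathcal K}\Phi_A$ for every weight polynomial $A$.*

**Proof.** Given $\delta>0$, choose $0=s_0<s_1<\dots<s_J=1$ with $s_1,\dots,s_J\in C$ as follows. If $0\notin C$, start with $s_1=\min C$. From a point $s\in C$, move to the largest point of $C\cap(s,s+\delta]$, or to the next point of $C$ if that set is empty. Every two steps advance by more than $\delta$, so the procedure ends. Each interval $I_j=[s_{j-1},s_j]$ is either the closure of a gap or is *short*, meaning that it has length at most $\delta$ and both ends in $C$.

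*Upper bound.* In Lemma 4 we have $\Delta_j=\int_{I_j}1/g$. Take
$$w_j=\Delta_j^{-1}\log\big(g(s_{j-1})/g(s_j)\big).$$
This is a weighted average of $-g'$ over $I_j$, so the $w_j$ are nonnegative and nondecreasing.

The $j$th term of $\Theta$ is $\Delta_j/g(1)$ times the logarithmic mean of $g(s_{j-1})$ and $g(s_j)$. On a gap this equals $|I_j|/g(1)$. On short intervals it equals $(1+o(1))|I_j|/g(1)$, uniformly as $\delta\to0$. Thus $\Theta\to1/g(1)$.

Next, $u_j-u_{j-1}=\int_{I_j}x/g$, except on a gap containing 0, where $w_1=0$. So $w_j(u_j-u_{j-1})=-\int_{I_j}xg'/g$ on every gap. On the short intervals, the errors in this identity sum to at most $\delta\log(g(0)/g(1))$. Therefore
$$\sum_jw_j(u_j-u_{j-1})\to-\int xg'/g=\int\log g-\log g(1),$$
and Lemma 4 gives the upper bound.

*Lower bound.* If $J\ge2$, then $\deg A\ge2$, because $B'$ is strictly increasing. By Lemma 5.3, $W(A,1)$ is at least the sum of $W(F,\ell)$ over the intervals $I_j=[a,a+\ell]$, where $F=A$ for $j=1$ and $F=A_a$ otherwise.

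On a short interval, $A''$ and $1/g$ have the same average. Hence $A''(a)=1/g(a)+o(1)$, uniformly as $\delta\to0$, and Lemmas 5.1 and 5.2 give
$$W(F,\ell)\ge\ell\log A''(a)=-\int_{I_j}\log g+o(\ell).$$

On a gap, $F(x)-B_a(x)$ differs by a constant from $(A-B)(a+x)$, which is maximal at $x=\ell$. So $F(\ell)-F(x)\ge B_a(\ell)-B_a(x)$ on $[0,\ell]$. Moreover, on this interval $B_a''(x)=1/(g(a)-\vartheta x)$ with $\vartheta\ge0$ and $g(a)>\vartheta\ell$. Thus $B_a$ has nonnegative Taylor coefficients. Applying Lemmas 5.1 and 5.4 to its Taylor polynomials gives
$$W(F,\ell)\ge\int_0^\ell\log B_a''=-\int_{I_j}\log g .$$

Summing and letting $\delta\to0$ yields $W(A,1)\ge-\int\log g$. The final assertion follows from Lemma 1. $\square$

**Theorem 1.** *For every profile $p$,*
$$\lim_{n\to\infty}\frac1n\log P_n(p)=\min_{g\in\mathcal K}\Psi_p(g).$$
*If $(A,g)$ is any certificate for $p$, the limit equals $\Psi_p(g)$. Up to the order of equations and of their entries, $E_n$ then has the law $\mu_n^A$ conditioned on an event of probability $e^{-o(n)}$.*

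**Proof.** By Lemma 1, it suffices to prove the assertions about a certificate. Let $Q(\mathbf n)$ be the probability that uniform tuples with arity counts $\mathbf n$ are self-contained. These counts contribute
$$\frac{n!}{\prod n_r!}\prod\beta_r^{n_r}\,Q(\mathbf n) \tag{3}$$
to $Z_n(A)$. Since $p_r=\beta_rL_r(g)$, Lemma 6 gives $P_n(p)\le e^{n\Psi_p(g)+o(n)}$.

For the reverse inequality, let $N_r$ be the number of $r$-tuples under $\mu_n^A$. Multiply $\beta_r$ by $e^t$ and use $g$ as a test function in Lemma 6. For every real $t$ this gives
$$\mathbb E\,e^{tN_r}\le(1-p_r+p_re^t)^ne^{o(n)}.$$
Hence $N_r=p_rn+o(n)$ whp. By Lemma 3, whp only $o(n)$ tuples have repetitions. There are polynomially many count vectors. So, by (3), for some counts $p_rn+o(n)$, uniform tuples are self-contained and have $o(n)$ repetitions with probability at least $e^{n\Psi_p(g)-o(n)}$.

Discard $o(n)$ equations so that no repetitions remain and at most $n_r$ equations have arity $r$. There are $e^{o(n)}$ possible discarded sets. For one fixed set, of size $q=o(n)$, the remaining equations are therefore free of repetitions and matchable with probability at least $e^{n\Psi_p(g)-o(n)}$.

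Add $q$ fresh equations to restore the counts $n_r$. With probability at least $(1-R^2/n)^q\,q!/n^q=e^{-o(n)}$, they have no repetitions and their first entries are exactly the unmatched variables. This proves the limit.

By (3), the event that $N_r=n_r$ for all $r$ and no tuple has a repetition now has $\mu_n^A$-probability $e^{-o(n)}$. Conditioning on it gives $E_n$. $\square$

## 4. Limits of COA

Collections of equations that can be matched to distinct variables are the independent sets of a transversal matroid, whose bases are the self-contained systems. We use two facts that hold for every matroid of rank $n$.

**Fact 1** (Cryan, Guo and Mousa [7], with [1]). Give the elements positive weights, and draw a basis with probability proportional to the product of its weights. If $f$ changes by at most 1 under a basis exchange, then $\Pr(|f-\mathbb Ef|\ge t)\le2e^{-ct^2/n}$, where $c>0$ is an absolute constant.

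**Fact 2** (Brändén and Huh [4], extending Stanley [24]). Partition the elements into classes. Let $b(k_1,\dots,k_R)$ be $\prod k_r!$ times the number of bases with $k_r$ elements in class $r$. Then $b$ is log-concave along every line on which one coordinate increases and another decreases by the same amount.

We also need a standard estimate for random directed graphs. Call a vertex *$M$-tall* if a directed walk of $M$ arcs starts at it. A vertex on a cycle is $M$-tall for every $M$. Let $\tau_M$ be the probability that a Poisson(1) branching process reaches generation $M$, so that $\tau_M\to0$.

**Lemma 7.** *Suppose that each of $k$ vertices independently chooses a number of parents, at most $R$, and then draws them uniformly with replacement. If the expected number of arcs is at most $(1+o(1))k$, then for fixed $M$ there are at most $2\tau_Mk$ vertices that are $M$-tall, with probability $1-e^{-\Omega(k)}$.*

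**Proof.** Explore the descendants of a vertex to depth $M$. With probability $1-o(1)$ they form a tree, which can be coupled to lie inside a Poisson(1) branching process. So the expected number of tall vertices is at most $(\tau_M+o(1))k$. Changing the parents of one vertex affects only its old and new ancestors within distance $M$, and there are boundedly many of these. The bounded differences inequality finishes the proof. $\square$

We can now prove the main result.

**Theorem 2.** *Let $p$ be a profile with mean $d$.*

1. *If $d\le2$, then whp $E_n$ has $o(n)$ strongly coupled variables. If $d>2$, their expected number is $\Omega(n)$.*
2. *If $p$ is nearly recursive, then whp any two mappings of $E_n$ differ on $o(n)$ variables, and every mapping has a hint set of size $o(n)$.*
3. *If $p$ is not nearly recursive, there is $\delta>0$ such that the following hold with probability $1-e^{-\Omega(n)}$. Every hint set of every mapping has more than $\delta n$ elements. There are at least $2^{\delta n}$ mappings. Every bijection from variables to equations differs on at least $\delta n$ variables from all but an exponentially small fraction of the mappings.*

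**Proof.** Let $\Gamma_n$ be the random directed graph in which, for each $r$, exactly $n_r$ vertices draw $r-1$ uniform parents. Summing over mappings and designated positions gives, for any isomorphism-invariant graph property $\mathcal P$,
$$\Pr\big(E_n\text{ has a mapping with }\mathrm{DiG}(\phi)\in\mathcal P\big)\le\frac{O(1)}{P_n(p)}\cdot\frac{n!}{n^n}\prod_rr^{n_r}\cdot\Pr(\Gamma_n\in\mathcal P). \tag{4}$$

*Proof of claim 1.* Suppose that $d\le2$. By Lemma 2.1 and Theorem 1, the factor multiplying $\Pr(\Gamma_n\in\mathcal P)$ in (4) is $e^{o(n)}$. Strongly coupled variables lie on cycles, so Lemma 7 gives the claim.

Now suppose that $d>2$, and choose $r\ge2$ with $p_r>0$. Let $a_i$ be the probability of being self-contained when $i$ of the equations of arity $r$ are given arity 1 instead. Apply Fact 2 with $N$ copies of each possible equation, classified by arity, and let $N\to\infty$. This shows that the positive sequence $(a_i)$ is log-concave.

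Fix an equation of arity $r$, and let $X$ be the number of variables to which it is assigned by some mapping. Before conditioning, $a_0=\Pr(X\ge1)$ and $a_1=\mathbb EX/r$. Let $\pi_n$ be the probability that this equation belongs to a cluster of $E_n$ of size greater than one. By [9], $X\ge2$ implies that it does. Hence $a_1/a_0\le(1+(r-1)\pi_n)/r$.

Suppose that $\pi_n\to0$ along a subsequence. Let $p'$ be obtained from $p$ by moving all mass from $r$ to 1, and let $g$ minimize $\Psi_{p'}$. From $a_{n_r}\le a_0(a_1/a_0)^{n_r}$ and Theorem 1,
$$\Psi_p(g)+p_r\log\frac{L_1(g)}{L_r(g)}=\Psi_{p'}(g)\le\min_{\mathcal K}\Psi_p-p_r\log r .$$
But $L_r(g)\le rL_1(g)$, with equality only for constant $g$. So a constant minimizes $\Psi_p$, contrary to Lemmas 1 and 2.1. Thus $\pi_n$ is bounded away from zero, and the expected number of strongly coupled variables is at least $n_r\pi_n=\Omega(n)$.

*Proof of claim 2.* For $d\le2$ this follows from claim 1, since the strongly coupled variables form a hint set. Let $d>2$, and take $A,x_0,g$ from Definition 3. We construct a large family of systems in which a few disjoint paths cannot cover many variables, and show that $E_n$ is close to one of them.

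Divide $[x_0,1]$ into $J$ intervals of length $\ell$, with left ends $\xi_1,\dots,\xi_J$. A *layered system* consists of:

- a partition of $V$ into a layer $V_0$ of size $\lfloor x_0n\rfloor$ and layers $V_1,\dots,V_J$ of fixed sizes $\ell n+O(1)$;
- a list with a mapping $\phi_0$, in which all parents of variables in $V_0$ lie in $V_0$, and each variable in $V_j$, $j\ge1$, has exactly one parent entry in $V_j$ and all its others in earlier layers.

Up to a factor $1+o(1)$, the choices for the equation of $v$ have total weight $A'(x_0)/n=x_0A''(x_0)/n$ if $v\in V_0$, and $\ell A''(\xi_j)/n$ if $v\in V_j$. Counting partitions and bijections, we find that the layered systems have total weight
$$\exp\Big(n\Big[x_0\log A''(x_0)+\ell\sum_j\log A''(\xi_j)-1\Big]+o(n)\Big). \tag{5}$$
As $J\to\infty$, the bracket tends to $-\int\log g-1$. By Lemmas 2.2 and 6, this is the exponential rate of $Z_n(A)$.

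Fix integers $M$ and $K$, and list the variables layer by layer. Call an arc from an earlier layer into $V_j$ *short* if its tail is among the last $\lfloor n/K\rfloor$ variables before $V_j$, and *long* otherwise. For large $n$, a directed path has at most $K$ long arcs. Put $c_0=A'''(1)/A''(x_0)$. A layered system drawn according to weight has the following properties whp:

- (a) at most $2\tau_Mn$ variables are $M$-tall within their own layers;
- (b) only $o(n)$ variables lie on cycles;
- (c) at most $2c_0n/K$ arcs are short.

Indeed, the mean number of parents within a layer tends to 1, by condition 3.1 in the case of $V_0$. So Lemma 7 gives (a) and (b). The expected number of short arcs into a variable of $V_j$ is at most $A'''(\xi_j)/(KA''(\xi_j))+o(1)$. Given the partition these numbers are independent, which gives (c).

Let $\mathcal G$ be the set of lists arising from layered systems with these properties. Each list arises only $e^{o(n)}$ times. To see this, note that its mappings can differ only on the $o(n)$ variables in (b). Given the mapping, the layers of those variables determine the partition: each variable lies in the latest layer containing a cycle that reaches it, or in $V_0$ if there is none. By (5), for any $\eta>0$ we can therefore choose $J$ so that $\mu_n^A(\mathcal G)\ge e^{-\eta n}$ for large $n$.

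Let $f$ be the least number of tuples that must be replaced to obtain a member of $\mathcal G$, up to order. Apply Fact 1 with $n^2$ copies of each tuple of positive weight. The resulting law on unordered lists is within a factor 2 of $\mu_n^A$. Given $\varepsilon>0$, a small enough $\eta$ forces $\mathbb Ef\le\varepsilon n/2$, and hence $f\le\varepsilon n$ except with probability $e^{-\Omega(n)}$. By the last assertion of Theorem 1, this also holds whp for $E_n$.

Suppose then that $E_n$ differs in at most $\varepsilon n$ equations from a member of $\mathcal G$ with mapping $\phi_0$. Let $S$ consist of the variables that lie on cycles of $\mathrm{DiG}(\phi_0)$ or whose equation under $\phi_0$ was replaced. Then $|S|\le2\varepsilon n$.

Let $\phi$ be any mapping of $E_n$, and put $\rho=\phi_0^{-1}\phi$. If $\rho(v)\ne v$ and $\rho(v)\notin S$, then $v\to\rho(v)$ is an arc of $\mathrm{DiG}(\phi_0)$. So every nontrivial cycle of $\rho$ meets $S$, and the variables moved by $\rho$ are covered by at most $2\varepsilon n$ disjoint directed paths of $\mathrm{DiG}(\phi_0)$.

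Cutting these paths at the arcs between layers leaves at most $2\varepsilon(K+1)n+2c_0n/K$ paths. All but the last $M$ vertices of each are $M$-tall within their layer. Thus $\phi$ and $\phi_0$ differ on at most
$$\big(2\tau_M+2c_0M/K+2\varepsilon M(K+1)\big)n$$
variables. Choosing $M$, then $K$, then $\varepsilon$ makes the coefficient arbitrarily small, simultaneously for all $\phi$. Finally, deleting $S$ and the moved variables from $\mathrm{DiG}(\phi)$ leaves a subgraph of the acyclic graph $\mathrm{DiG}(\phi_0)-S$. The deleted variables therefore form a hint set.

*Proof of claim 3.* Take $h$ from Lemma 2.3. Fix a set $Y$ of $\lfloor\delta n\rfloor$ vertices of $\Gamma_n$ and delete their incoming arcs. Process the vertices one at a time, choosing whenever possible a vertex whose parents have all been processed. At each step, reveal which parent entries equal the vertex just processed.

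At step $i$, each entry that is still hidden is revealed with probability $1/(n-i+1)$, independently of the others. So the revealing times are independent and uniform on $\{1,\dots,n\}$. Let $t_v$ be the last revealing time of a parent entry of $v$, or 0 if there is none.

If the graph is acyclic, the vertex processed at step $i$ has $t_v<i$, and so $\prod_vh(t_v/n)\ge\prod_ih(i/n)$. A vertex with $r-1$ parent entries has $\mathbb E\,h(t_v/n)\to L_r(h)/r$. Markov's inequality gives
$$\Pr(\Gamma_n-Y\text{ is acyclic})\le\Big(\frac{h(0)}{h(1)}\Big)^{\delta n}\prod_r\Big(\frac{L_r(h)}r\Big)^{n_r}\exp\Big(-n\int\log h+o(n)\Big).$$
By (4) and Theorem 1, the probability that some mapping has a hint set of size at most $\delta n$ is at most
$$\binom n{\lfloor\delta n\rfloor}\Big(\frac{h(0)}{h(1)}\Big)^{\delta n}\exp\Big(n\big[\Psi_p(h)-\min_{\mathcal K}\Psi_p\big]+o(n)\Big).$$
This is exponentially small when $\delta$ is small.

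The other assertions follow by the usual halving argument. As long as several mappings remain, choose a variable on which they differ, and fix an equation assigned to it by at least one and at most half of them. Starting with $N$ mappings, we obtain a hint set of size at most $\log_2N$. Hence $N\ge2^{\delta n}$.

At most $\sum_{i\le\delta'n}\binom niR^i$ mappings differ from a given bijection on at most $\delta'n$ variables. For small $\delta'$ this is less than $2^{\delta n/2}$. Replacing $\delta$ by $\min(\delta,\delta')$ completes the proof. $\square$

The following corollary shows how far the nearly recursive regime extends.

**Corollary 1.**

1. *If all arities are at most 3, then $p$ is nearly recursive if and only if $d\le2$.*
2. *If $p_2+p_4=1$, then $p$ is nearly recursive if and only if $p_4\le1-\pi/\sqrt{12}$.*
3. *For $R\ge2$, every nearly recursive profile with arities at most $R$ has $d\le2+\log(R-1)$. Some such profile has $d\ge\log R-O(1)$.*

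**Proof.** In the first case, $d>2$ requires $\beta_3>0$, which makes $1/A''$ strictly convex.

In the second case, assume that $p_4>0$. Condition 3.1 forces $x_0=0$, so $A''$ is proportional to $1+\gamma x^2$ with $\gamma>0$. Its reciprocal is concave on $[0,1]$ exactly when $\gamma\le1/3$. Condition 3.3 says that $p_2=\int(1+\gamma x^2)^{-1}dx$. This decreases in $\gamma$ and equals $\pi/\sqrt{12}$ at $\gamma=1/3$.

For the third claim, conditions 3.1 and 3.3 give $\sum p_r=1$ and
$$d=2+\int_{x_0}^1\frac{xA'''(x)}{A''(x)}\,dx .$$
The integrand is at most $R-2$. Since $1/A''$ is positive and concave, it is also at most $x/(1-x)$. The minimum of these two bounds has integral $\log(R-1)$ over $[0,1]$.

For the example, let $c$ be a large constant and suppose that $N=R-2>c$. Take $x_0=0$, $A'(0)=0$, $z=(1-c/N)x$ and
$$A''(x)=\sum_{j<N}z^j+Nz^N=\frac{1+q}{1-z},\qquad q=z^N\big(N(1-z)-1\big).$$
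Then $1/A''=1-z-f$, where $f=(1-z)q/(1+q)$. We have $0\le q\le ce^{-c}$ and
$$\log f=N\log z+\log(1-z)+\log\big(N(1-z)-1\big)-\log(1+q).$$
Differentiating in $z$ gives $(\log f)'=(1+O(1/c))N/z$ and $(\log f)''=O(1/c)(N/z)^2$, uniformly for $0<z\le1-c/N$. So $f''/f=((\log f)')^2+(\log f)''$ is positive, and $1/A''$ is concave.

Finally, $A''(1)\ge N/c$ and $A''(x)\le2/(1-x)$. The profile defined by condition 3.3 therefore has
$$d=2+\log A''(1)-\int\log A''\ge\log N-O(1).\qquad\square$$

## 5. Conclusions

For typical self-contained systems with prescribed bounded arities, there are two separate limits. COA resolves almost every variable up to mean arity 2. The equations themselves determine almost the whole mapping exactly when the profile is nearly recursive, which can happen up to mean arity $\log R+O(1)$. Between these limits, $o(n)$ suitably chosen associations supplied by an expert let COA finish the model. Beyond them, a linear number is necessary.

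Our results concern uniformly random incidences and make no use of coefficients or data. The constants in the linear lower bounds are not explicit. In the second regime we have bounded the number of strongly coupled variables only in expectation, and the distribution of cluster sizes there remains open.

## References

[1] N. Anari, S. Oveis Gharan, C. Vinzant, Log-concave polynomials, I: Entropy and a deterministic approximation algorithm for counting bases of matroids, Duke Math. J. 170 (2021).

[2] T. Blom, M.M. van Diepen, J.M. Mooij, Conditional independences and causal relations implied by sets of equations, J. Mach. Learn. Res. 22 (2021).

[3] C. Bordenave, M. Lelarge, J. Salez, Matchings on infinite graphs, Probab. Theory Related Fields 157 (2013).

[4] P. Brändén, J. Huh, Lorentzian polynomials, Ann. of Math. 192 (2020).

[5] W.-K. Chen, A. Sen, Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models, Comm. Math. Phys. 350 (2017).

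[6] A. Coja-Oghlan, P. Gao, M. Hahn-Klimroth, J. Lee, N. Müller, M. Rolvien, The full rank condition for sparse random matrices, arXiv:2112.14090.

[7] M. Cryan, H. Guo, G. Mousa, Modified log-Sobolev inequalities for strongly log-concave distributions, Ann. Probab. 49 (2021).

[8] R.W.R. Darling, J.R. Norris, Structure of large random hypergraphs, Ann. Appl. Probab. 15 (2005).

[9] D. Dash, M.J. Druzdzel, A note on the correctness of the causal ordering algorithm, Artificial Intelligence 172 (2008) 1800–1808.

[10] S. Dovgal, É. de Panafieu, D. Ralaivaosaona, V. Rasendrahasina, S. Wagner, The birth of the strong components, arXiv:2009.12127.

[11] A.L. Dulmage, N.S. Mendelsohn, Coverings of bipartite graphs, Canad. J. Math. 10 (1958).

[12] S. Franz, M. Leone, Replica bounds for optimization problems and diluted spin systems, J. Stat. Phys. 111 (2003).

[13] A. Frieze, Perfect matchings in random bipartite graphs with minimal degree at least 2, Random Structures Algorithms 26 (2005).

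[14] B. Gonçalves, F. Porto, A note on the complexity of the causal ordering problem, Artificial Intelligence 238 (2016).

[15] F. Guerra, Broken replica symmetry bounds in the mean field spin glass model, Comm. Math. Phys. 233 (2003).

[16] B. Huang, M. Sellke, A constructive proof of the spherical Parisi formula, preprint, 2023.

[17] A. Jagannath, I. Tobasco, Low temperature asymptotics of spherical mean field spin glasses, Comm. Math. Phys. 352 (2017).

[18] R.M. Karp, The transitive closure of a random digraph, Random Structures Algorithms 1 (1990).

[19] M. Luby, LT codes, in: Proc. 43rd IEEE Symposium on Foundations of Computer Science, 2002.

[20] T. Łuczak, The phase transition in the evolution of random digraphs, J. Graph Theory 14 (1990).

[21] J.M. Mooij, Causal reasoning with bipartite graphical causal models, arXiv:2608.19831.

[22] P.P. Nayak, Causal approximations, Artificial Intelligence 70 (1994).

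[23] H.A. Simon, Causal ordering and identifiability, in: W.C. Hood, T.C. Koopmans (Eds.), Studies in Econometric Method, Wiley, New York, 1953, pp. 49–74.

[24] R.P. Stanley, Two combinatorial applications of the Aleksandrov–Fenchel inequalities, J. Combin. Theory Ser. A 31 (1981).

[25] E. Subag, Following the ground states of full-RSB spherical spin glasses, Comm. Pure Appl. Math. 74 (2021).
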